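# A de Finetti theorem for distribution laws with a moment matrix of finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a joint law of categorical variables is a mixture of independent laws whose mixing measure spans $K$ dimensions, then the observable part of its moment matrix has rank at most $K$. We prove a converse that assumes neither symmetry nor stability. Suppose that the observable rank is at most $K$. For every $m$, one can delete at most $m$ variables so that a single probability mixing measure of rank at most $K$ reproduces the law of *every* $k$ remaining variables within $420(K-1)k/m$ in total variation. The bound depends neither on the number of variables nor on the numbers of categories, and its order is optimal. For exchangeable laws it is the Diaconis–Freedman theorem, up to the constant. For infinite families, a law of finite observable rank is always absolutely continuous with respect to a canonical mixture of at most that rank. It equals this mixture under stability and a sharp divergence condition, both stated in terms of the observed law.

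**Keywords and phrases.** Latent structure analysis; mixtures of independent laws; de Finetti theorem; moment matrix; signed mixtures; pinning lemma.

## 1. Introduction

Linear latent structure (LLS) analysis explains the dependence among many categorical measurements by a latent vector of small dimension. Given this vector, the measurements are independent, and their probabilities depend on it linearly [12]. The dimension is read off the observable, or *visible*, part of a matrix of moments.

Kovtun, Akushevich and Yashin [13] showed that when a stable model exists, this matrix determines the supporting subspace and the low-order moments of the mixing measure. They also found laws of small visible rank that have no model of that rank, and for which the linear algebra returns a signed measure. They asked what such solutions mean, and whether the rank of a law can be derived from the visible moments. We study the problem behind both questions: *does a small visible rank force the existence of a low-dimensional latent variable?*

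The classical existence theorems rest on symmetry. Diaconis and Freedman [5] proved that $k$ out of $n$ exchangeable variables with $L$ categories are within $Lk/n$ of a mixture of i.i.d. laws. Stam's inequality [20] gives a version in relative entropy; see [7]. Finite exchangeable laws are, moreover, exact signed mixtures [9]. Recent extensions to weighted sequences [2], quantum states [10] and convex bodies [21] all retain a form of permutation invariance. For infinite sequences without symmetry, Junker and Ellis [11] characterized monotone one-dimensional models.

For finite families without symmetry, the best tool known to us is the pinning lemma [17, 19]. After conditioning on at most $m$ variables, an *average* set of $k$ variables is within $O(k\sqrt{(\log L)/m})$ of independence. The rate $1/m$ was conjectured for pairs [1], but it is false for general laws [8].

We show that the rank condition can replace symmetry with no loss in the rate. For an arbitrary law of visible rank $K$ we obtain:

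- a probability mixing measure of rank at most $K$ with error $O(Kk/m)$ on every set of $k$ variables that avoids $m$ exceptional ones, together with a matching lower bound;
- an analogue of Stam's inequality;
- absolute continuity and exact representation theorems for infinite families.

Section 2 fixes the notation and states the results informally. Section 3 proves an entropy inequality, which is our main tool. Section 4 treats finite families and Section 5 infinite ones. The examples, including the lower bound, are collected in Section 6. Section 7 discusses consequences and limitations.

## 2. The problem

Let $J$ be a finite or countable set, and let $X_j$, $j\in J$, take values in $\{1,\dots,L_j\}$. Their joint law is $\mathrm P$. For $S\subseteq J$, the law of $X_S=(X_j)_{j\in S}$ is $\mathrm P_S$. We put $p_{jl}=\mathrm P(X_j=l)$.

The total variation norm $\|\cdot\|$ is half the $\ell^1$ norm. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$, with natural logarithms. We use the standard inequalities

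$$2\|q-p\|^2\le D(q\|p),\qquad \sum_l(\sqrt{q_l}-\sqrt{p_l})^2\le D(q\|p)\le\sum_l\frac{(q_l-p_l)^2}{p_l}.$$

The first is Pinsker's inequality.

We follow the terminology of [13]. A vector $\beta=(\beta_{jl})$ whose blocks $\beta_j$ are probability vectors defines the independent law $\mathrm P_\beta=\bigotimes_j\beta_j$. A *mixing measure* is a probability measure $\mu$ on the compact set of such vectors, and

$$\operatorname{Mix}(\mu)=\int \mathrm P_\beta\,\mu(d\beta).$$

The *rank* of $\mu$ is the dimension of the linear span of its support. The rank of $\mathrm P$ is the least rank of a mixing measure that produces it. Every law is a mixture of point masses, so a representation is informative only when its rank is controlled.

**Remark 2.1.** A mixing measure has rank at most $K$ exactly when it is carried by an affine space of dimension at most $K-1$. Hence it can be extended to further variables without increasing its rank, by giving them fixed laws. The rank of $\mu$ is also the rank of the Gram matrix $(\int\beta_{jl}\beta_{j'l'}\,d\mu)$. Hence the mixing measures of rank at most $K$ form a weakly compact set.

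**Definition 2.2.** For disjoint finite $B,T\subseteq J$, let $M(B,T)$ be the matrix with entries $\mathrm P(X_j=l,\ X_T=x)$. Its rows are the pairs $(j,l)$ with $j\in B$, and its columns are the values $x$. The *visible rank* $\operatorname{vr}(\mathrm P)$ is the supremum of the ranks of these matrices.

In the language of [13], this is the largest size of a nondegenerate minor of height 0. We need four elementary facts.

1. We have $\operatorname{vr}(\mathrm P)\le\operatorname{rank}(\mathrm P)$. Indeed, if $\mathrm P=\operatorname{Mix}(\mu)$, each column of $M(B,T)$ lies in the projection of the span of the support of $\mu$. This argument also applies to signed mixtures.
2. An exchangeable law with $L$ categories has visible rank at most $L$, because the row $(j,l)$ does not depend on $j$.
3. Deleting variables, or conditioning on the values of finitely many of them, does not increase the visible rank of the rest.
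4. Call a matrix of covariances $\operatorname{Cov}(\mathbf 1\{X_j=l\},g)$ *visible* if each column function $g$ depends on finitely many variables, none of which occurs in a row. The largest rank of such a matrix is $\operatorname{vr}(\mathrm P)-1$. Indeed, the column space of $M(B,T)$ is spanned by the vector $(p_{jl})$, whose blocks sum to 1, and by the covariance columns, whose blocks sum to 0.

**Definition 2.3.** For finite $U$, the *score* based on $U$ is the random vector

$$b^U=\bigl(\mathrm P(X_j=l\mid X_U)\bigr)_{j\notin U,\;l}.$$

Its law is denoted by $\mu_U$. For finite $S$ disjoint from $U$, put

$$\delta_U(S)=\mathsf E\,\Bigl\|\mathrm P(X_S\in\cdot\mid X_U)-\bigotimes_{j\in S}b^U_j\Bigr\|.$$

The values of $b^U$ are normalized columns of the matrices $M(B,U)$. Therefore

$$\operatorname{rank}(\mu_U)\le \operatorname{vr}(\mathrm P),\qquad \|\mathrm P_S-\operatorname{Mix}(\mu_U)_S\|\le\delta_U(S).\tag{2.1}$$

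The inequality in fact 1 may be strict. Example 6.11 of [13] has visible rank 2 and rank 4, and our Example 6.3 has visible rank 2 and infinite rank. Our results bound the effect of this gap.

**Theorem [semi-formal version of Thms. 4.4 and 5.1].** *Outside a set of at most $m$ variables, all $k$-variate marginals of a law of visible rank $K$ are within $420(K-1)k/m$ of those of one mixture of rank at most $K$.*

For infinite families there is a canonical choice of the mixture.

**Theorem [semi-formal version of Thm. 5.5].** *A law of visible rank $K$ is absolutely continuous with respect to a mixture of rank at most $K$, defined by its tail $\sigma$-algebra. If the visible rank is stable and every latent direction carries infinite information, the two laws coincide.*

**Convention.** In Sections 3–5 we assume $\operatorname{vr}(\mathrm P)\le K<\infty$ and put $d=K-1$. If $d=0$, the variables are independent and the results are trivial. We therefore assume $d\ge1$.

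## 3. Entropy inequality

The following lemma compares two ways of predicting each variable of a set: from the other variables of the set, and from an outside source $Y$. If $Y$ acts through $d$ dimensions, its total advantage is at most $d$, whatever the size of the set.

The homothety in the proof is the device used by Blum and Kalai [3] for universal portfolios. We use its infinitesimal form. For leave-one-out prediction under logarithmic loss, see [6].

**Lemma 3.1.** *Let $B\subseteq J$ be finite and let $Y$ be a random element. Suppose that $\theta^Y=(\mathrm P(X_j=l\mid Y))_{j\in B,l}$ lies almost surely in a fixed affine space of dimension at most $d$. Then*

$$\sum_{j\in B}H(X_j\mid X_{B\setminus j})\le\sum_{j\in B}H(X_j\mid Y)+d.\tag{3.1}$$

*In particular, (3.1) holds for $Y=X_T$ whenever $T$ is finite and disjoint from $B$.*

*Proof.* Let $\Theta$ be the intersection of the affine space with the product of the probability simplices. It is compact and convex, of dimension $e\le d$. Let $d\theta$ be normalized Lebesgue measure on $\Theta$, or the point mass if $e=0$. For a value $x$ of $X_B$, put

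$$\ell_x(\theta)=\prod_{j\in B}\theta_{jx_j},\qquad Q(x)=\int_\Theta \ell_x(\theta)\,d\theta .$$

Then $Q$ is a probability law, and its marginal $Q(x_{B\setminus j})$ is obtained by omitting the $j$th factor.

Fix $\theta^*\in\Theta$. For $0\le u<1$, the map $\theta\mapsto(1-u)\theta+u\theta^*$ sends $\Theta$ into itself. Hence

$$(1-u)^e\int_\Theta \ell_x\bigl((1-u)\theta+u\theta^*\bigr)\,d\theta\le Q(x),$$

with equality at $u=0$. Differentiating at $u=0$ gives

$$\sum_{j\in B}\theta^*_{jx_j}\,Q(x_{B\setminus j})\le(|B|+e)\,Q(x).$$

If $\ell_x(\theta^*)>0$, then $Q(x)>0$. Dividing by $Q(x)$ and using $\log t\le t-1$, we get

$$\sum_{j\in B}\log\frac{\theta^*_{jx_j}}{Q(x_j\mid x_{B\setminus j})}\le e.$$

Almost surely $\ell_{X_B}(\theta^Y)>0$, so we may substitute $x=X_B$ and $\theta^*=\theta^Y$ and take expectations. It remains to note that

$$\mathsf E\log\theta^Y_{jX_j}=-H(X_j\mid Y),\qquad -\mathsf E\log Q(X_j\mid X_{B\setminus j})\ge H(X_j\mid X_{B\setminus j}).$$

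The last assertion of the lemma follows from (2.1) and Remark 2.1. ∎

We next select a small set $U$ such that, given $X_U$, disjoint groups of the other variables say little about each other.

**Proposition 3.2.** *Let $J$ be finite and $\lambda>0$. There is $U\subseteq J$ with $|U|\le 2d/\lambda$ such that, for all disjoint $B,T\subseteq J\setminus U$,*

$$\sum_{j\in B}I(X_j;X_T\mid X_U)\le\lambda|B|+2d.\tag{3.2}$$

*Proof.* Let $R$ be a uniformly random subset of $J$, and put $c_j=\mathsf E_R\,H(X_j\mid X_{R\setminus j})$. The event $\{j\in R\}$ has probability $1/2$ and is independent of $R\setminus j$.

Let $B,T\subseteq J$ be disjoint. Conditioning reduces entropy, so (3.1), applied to $B\cap R$ and $Y=X_T$, gives

$$\sum_{j\in B}c_j\le 2\,\mathsf E_R\sum_{j\in B\cap R}H(X_j\mid X_{(B\cap R)\setminus j})\le\sum_{j\in B}H(X_j\mid X_T)+2d.\tag{3.3}$$

Applied to $B\setminus R$ and $Y=X_R$, it gives

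$$\sum_{j\in B}H(X_j\mid X_{B\setminus j})\le2\,\mathsf E_R\sum_{j\in B\setminus R}H(X_j\mid X_{(B\setminus R)\setminus j})\le\sum_{j\in B}c_j+2d.\tag{3.4}$$

Choose $U$ to maximize $H(X_U)-\sum_{j\in U}(c_j+\lambda)$. Comparing $U$ with $U\setminus j$ gives $H(X_j\mid X_{U\setminus j})\ge c_j+\lambda$ for $j\in U$. By (3.4), $\lambda|U|\le2d$.

Comparing $U$ with $U\cup\{j\}$ gives $H(X_j\mid X_U)\le c_j+\lambda$ for $j\notin U$. Thus

$$I(X_j;X_T\mid X_U)\le\lambda+c_j-H(X_j\mid X_{T\cup U}).$$

Sum over $j\in B$ and apply (3.3) with $T\cup U$ in place of $T$. ∎

Lemma 3.1 also bounds the extent to which identifiability can fail when no stability is assumed.

**Corollary 3.3.** *If $\mu$ and $\mu'$ have rank at most $K$ and $\operatorname{Mix}(\mu)=\operatorname{Mix}(\mu')$, then they have a coupling $(\beta,\beta')$ with*

$$\mathsf E\sum_{j\in J}\sum_l\Bigl(\sqrt{\beta_{jl}}-\sqrt{\beta'_{jl}}\Bigr)^2\le4(K-1).$$

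*Proof.* First let $J$ be finite. Realize both models with the same $X_J$, taking $\beta$ and $\beta'$ conditionally independent given $X_J$. Let $q_j=\mathrm P(X_j\in\cdot\mid X_{J\setminus j})$. By (3.1) with $Y=\beta$,

$$\sum_j\mathsf E\,D(\beta_j\|q_j)=\sum_j\bigl[H(X_j\mid X_{J\setminus j})-H(X_j\mid\beta)\bigr]\le d.$$

The same holds for $\beta'$. The Hellinger lower bound for $D$ and the triangle inequality give the claim.

For infinite $J$, couple the models through the first $n$ variables and take a weak limit point of these couplings. Each finite partial sum is continuous, so the bound passes to the limit. ∎

## 4. Existence of the mixing measure for finite families

Pinsker's inequality alone would turn an information bound of order $1/m$ into a distance of order $1/\sqrt m$. We need estimates of $\delta_U(S)$ that are *linear* in information. The first compares two conditioning sets.

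**Lemma 4.1.** *If $U\subseteq A$ and $S$ are finite and $S\cap A=\emptyset$, then*

$$\delta_U(S)\le\delta_A(S)+\sum_{j\in S}I(X_j;X_A\mid X_U).$$

*Proof.* Fix the value of $X_U$. For $j\in S$, write $\beta_j=b^U_j$ and $\gamma_j=b^A_j$. Then $\gamma_j$ is random with mean $\beta_j$, and categories with $\beta_{jl}=0$ may be omitted. By the triangle inequality it suffices to prove

$$\Bigl\|\mathsf E\bigotimes_j\gamma_j-\bigotimes_j\beta_j\Bigr\|\le\mathsf E\sum_jD(\gamma_j\|\beta_j).\tag{4.1}$$

Fix $\gamma$ as well, and put

$$\gamma^t=\beta+t(\gamma-\beta),\qquad q_t=\bigotimes_j\gamma^t_j,\qquad \kappa(t)=\sum_jD(\gamma_j^t\|\beta_j).$$

For $0\le t<1$, the functions $u_j(x)=(\gamma_{jx_j}-\beta_{jx_j})/\gamma^t_{jx_j}$ are independent and centered under $q_t$. The sum of their variances is $\kappa''(t)$. Since

$$q_t''=q_t\Bigl[\Bigl(\sum_ju_j\Bigr)^2-\sum_ju_j^2\Bigr],$$

we have $\|q_t''\|\le\kappa''(t)$. Also $\kappa(0)=\kappa'(0)=0$. Taylor's formula gives

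$$\|q_1-q_0-q_0'\|\le\int_0^1(1-t)\kappa''(t)\,dt=\kappa(1).$$

The term $q_0'$ is linear in $\gamma-\beta$, so its mean is zero. Averaging over $\gamma$ proves (4.1). ∎

The second estimate concerns a sequence whose conditional probabilities are driven by one vector martingale. Let $\psi(r)=r^2$ for $0\le r\le1$ and $\psi(r)=2r-1$ for $r\ge1$. This function is convex and increasing.

**Lemma 4.2.** *Let $W$ be a bounded random vector in $\mathbb R^e$, and put $s_i=\mathsf E[W\mid X_1,\dots,X_i]$. Suppose that, for $i=1,\dots,k$,*

$$\mathrm P(X_i=l\mid X_1,\dots,X_{i-1})=p_{il}\bigl(1+\langle y_{il},s_{i-1}\rangle\bigr),\qquad\sum_lp_{il}y_{il}=0,$$

*where the vectors $y_{il}$ are nonrandom. Put*

$$\tau_i=\sum_l\frac{p_{il}|y_{il}|^2}{\sqrt{1+|y_{il}|^2}},\qquad\tau=\sum_i\tau_i,\qquad\alpha=\mathsf E\,\psi(|s_k|).\tag{4.2}$$

*Then the law $Q$ of $(X_1,\dots,X_k)$ satisfies $\|Q-\bigotimes_ip_i\|\le4\tau+\frac32\alpha$.*

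*Proof.* Truncate and recenter the vectors $y_{il}$:

$$a_{il}=y_{il}\mathbf 1\{|y_{il}|\le\tfrac12\}-\sum_{l'}p_{il'}y_{il'}\mathbf 1\{|y_{il'}|\le\tfrac12\}.$$

Then $|a_{il}|\le1$ and $\sum_lp_{il}a_{il}=0$. Moreover,

$$\sum_lp_{il}|a_{il}|^2\le\frac{\sqrt5}2\tau_i,\qquad\frac12\sum_lp_{il}|y_{il}-a_{il}|\le\sum_{l:\,|y_{il}|>1/2}p_{il}|y_{il}|\le\sqrt5\,\tau_i.\tag{4.3}$$

Regard $s_i$ as a function of the history, equal to zero on histories of probability zero. Put $s_i'=s_i\mathbf 1\{|s_i|\le1\}$. The transition probabilities $p_{il}(1+\langle a_{il},s'_{i-1}\rangle)$ define a probability law $Q'$.

Couple $Q$ and $Q'$ one coordinate at a time, using a maximal coupling while the histories agree. If they agree before step $i$ and $|s_{i-1}|\le1$, then by (4.3) they separate at that step with probability at most $\sqrt5\tau_i$. The sequence $\psi(|s_i|)$ is a submartingale under $Q$, so Doob's inequality gives $Q(\max_i|s_i|>1)\le\alpha$. Hence

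$$\|Q-Q'\|\le\alpha+\sqrt5\,\tau.\tag{4.4}$$

The function $|s_i'|^2$ takes values in $[0,1]$ and has $Q$-mean at most $\alpha$. By (4.4), its $Q'$-mean is at most $2\alpha+\sqrt5\tau$. The chain rule and (4.3) now give

$$D\Bigl(Q'\,\Big\|\bigotimes_ip_i\Bigr)\le\sum_i\mathsf E_{Q'}\sum_lp_{il}\langle a_{il},s'_{i-1}\rangle^2\le\frac{\sqrt5}2\tau\,(2\alpha+\sqrt5\tau)\le\frac12(\alpha+\sqrt5\tau)^2.$$

By Pinsker's inequality, $\|Q'-\bigotimes_ip_i\|\le\frac12(\alpha+\sqrt5\tau)$. Add (4.4) and note that $3\sqrt5/2<4$. ∎

The next proposition uses the rank to bound the dependence *inside* a block of variables by the information that the block carries about variables *outside* it. This step takes the place of exchangeability. The choice of coordinates in the proof is a variant of those of Lewis [15] and Maronna [16].

**Proposition 4.3.** *Let a finite set $V$ be partitioned into blocks, and let $A$ be finite and disjoint from $V$. Then, with both outer sums taken over the blocks,*

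$$\sum_S\delta_A(S)\le6d+16\sum_S\ \sum_{j\in V\setminus S}I(X_j;X_S\mid X_A).$$

*Proof.* By fact 3, we may condition on $X_A$ and average afterwards. So assume $A=\emptyset$.

*Step 1: common coordinates.* Consider visible covariance matrices whose rows belong to variables in $V$ and whose column functions each depend on a single block. Among them choose a nondegenerate square matrix $N$ of maximal size, possibly empty. By fact 4 its size is at most $d$.

Discard the blocks involved in its rows and columns. There are at most $2d$ of them, so they contribute at most $2d$ to $\sum_S\delta_\emptyset(S)$. Let $V_0$ be the union of the retained blocks, and let $W$ be the vector of centered row indicators of $N$.

Take $j\in V_0$ and a function $g$ of one retained block that does not depend on $X_j$. Bordering $N$ by the row $(j,l)$ and the column $g$ gives another visible matrix, which is degenerate by maximality. Hence

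$$\operatorname{Cov}(\mathbf 1\{X_j=l\},g)=c_{jl}N^{-1}\,\mathsf E[Wg],$$

where $c_{jl}$ is the row of covariances of $\mathbf 1\{X_j=l\}$ with the column functions of $N$. We have $\sum_lc_{jl}=0$, and $c_{jl}=0$ when $p_{jl}=0$.

Put $y_{jl}=(c_{jl}N^{-1})^\top/p_{jl}$, with $y_{jl}=0$ when $p_{jl}=0$. Taking $g=\mathbf 1\{X_T=x\}$, we obtain

$$\mathrm P(X_j=l\mid X_T)=p_{jl}\bigl(1+\langle y_{jl},\mathsf E[W\mid X_T]\rangle\bigr),\qquad\sum_lp_{jl}y_{jl}=0,\tag{4.5}$$

whenever $T$ lies in a retained block and $j\in V_0\setminus T$.

Projecting $W$ onto the span of the $y_{jl}$, we may assume that these vectors span $\mathbb R^e$, where $e\le d$. If $e=0$, the variables in each retained block are independent and we are done.

*Step 2: normalization.* Consider the function

$$Z\mapsto\log|\det Z|-\sum_{j\in V_0,\,l}p_{jl}\sqrt{1+|Zy_{jl}|^2}$$

on invertible $e\times e$ matrices. Since $\sum p_{jl}|Zy_{jl}|$ is a norm of $Z$, the function tends to $-\infty$ as $Z\to\infty$ or $\det Z\to0$. So it has a maximizer $Z$.

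Replace $y_{jl}$ by $Zy_{jl}$ and $W$ by $(Z^\top)^{-1}W$. This preserves (4.5) and makes the identity matrix a maximizer. The first-order condition is

$$\sum_{j\in V_0,\,l}\frac{p_{jl}\,y_{jl}y_{jl}^\top}{\sqrt{1+|y_{jl}|^2}}=\mathrm{Id}.\tag{4.6}$$

Define $\tau_j$ by (4.2), and put $\tau(S)=\sum_{j\in S}\tau_j$. Taking traces in (4.6) gives $\tau(V_0)=e\le d$.

*Step 3: one block.* We claim that each retained block satisfies

$$\delta_\emptyset(S)\le4\tau(S)+16\sum_{j\in V_0\setminus S}I(X_j;X_S).\tag{4.7}$$

This is trivial if $\tau(S)>1/2$. Otherwise put $s=\mathsf E[W\mid X_S]$ and $z_{jl}=\langle y_{jl},s\rangle$. Evaluate the quadratic form (4.6) at $s$. The terms with $j\in S$ contribute at most $\tau(S)|s|^2$, so

$$\frac{|s|^2}2\le\sum_{j\in V_0\setminus S,\,l}\frac{p_{jl}z_{jl}^2}{\sqrt{1+|y_{jl}|^2}}\le\max(1,|s|)\sum_{j\in V_0\setminus S,\,l}p_{jl}\min(z_{jl}^2,|z_{jl}|).$$

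Since $\psi(r)\le2\min(r,r^2)$, it follows that

$$\psi(|s|)\le4\sum_{j\in V_0\setminus S,\,l}p_{jl}\min(z_{jl}^2,|z_{jl}|).$$

For $z\ge-1$ we have the standard inequality

$$(1+z)\log(1+z)-z\ge\frac{z^2}{2+2z/3}\ge\frac38\min(z^2,|z|).$$

By (4.5), the conditional law of $X_j$ given $X_S$ is $(p_{jl}(1+z_{jl}))_l$ for $j\in V_0\setminus S$. Therefore

$$\mathsf E\,\psi(|s|)\le\frac{32}3\sum_{j\in V_0\setminus S}I(X_j;X_S).$$

By (4.5) again, Lemma 4.2 applies to the variables of $S$ in any order. This gives (4.7). Sum (4.7) over the retained blocks and add $2d$ for the discarded ones. ∎

We can now prove the main theorem.

**Theorem 4.4.** *Let $J$ be finite, let $\operatorname{vr}(\mathrm P)\le K$, and let $m>0$. There are sets $U\subseteq J_0\subseteq J$ with $|J_0|\le m$ such that, for every $S\subseteq J\setminus J_0$,*

$$\|\mathrm P_S-\operatorname{Mix}(\mu_U)_S\|\le\delta_U(S)\le\frac{420\,(K-1)\,|S|}{m}.$$

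*The mixing measure $\mu_U$ has rank at most $K$.*

*Proof.* In view of (2.1), only the bound on $\delta_U(S)$ needs proof. Put $\lambda=4d/m$ and take $U$ from Proposition 3.2, so that $|U|\le m/2$.

Call $S\subseteq J\setminus U$ *bad* if $\delta_U(S)>105\lambda|S|$. Choose a maximal family of pairwise disjoint bad sets. Call its members blocks, and let $V$ be their union. Every bad set meets $V$. So if $|V|\le m/2$, the theorem holds with $J_0=U\cup V$.

Suppose that $|V|>m/2$, that is, $2d<\lambda|V|$. For a union of blocks $A$, put

$$\Phi(A)=\sum_{j\in V\setminus A}I(X_j;X_A\mid X_U).\tag{4.8}$$

By (3.2), $\Phi(A)\le\lambda|V\setminus A|+2d$. Choose a union of blocks $A$ that maximizes $\Phi(A)-3\lambda|A|$, and put $V'=V\setminus A$. Comparison with the empty union gives

$$3\lambda|A|\le\Phi(A)\le2\lambda|V|-\lambda|A|.$$

Thus $|V'|\ge|V|/2>0$, and consequently

$$d\le\lambda|V'|,\qquad\Phi(A)\le3\lambda|V'|.\tag{4.9}$$

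For $S\subseteq V'$, the chain rule gives

$$\Phi(A\cup S)-\Phi(A)=\sum_{j\in V'\setminus S}I(X_j;X_S\mid X_{U\cup A})-\sum_{j\in S}I(X_j;X_A\mid X_U).\tag{4.10}$$

If $S$ is a block, the left side is at most $3\lambda|S|$ by the choice of $A$. Summing over the blocks in $V'$, we find

$$\sum_{S}\ \sum_{j\in V'\setminus S}I(X_j;X_S\mid X_{U\cup A})\le3\lambda|V'|+\Phi(A)\le6\lambda|V'|.$$

Now apply Lemma 4.1, then Proposition 4.3 to $V'$ with conditioning set $U\cup A$, and finally (4.9):

$$\sum_{S}\delta_U(S)\le\sum_{S}\delta_{U\cup A}(S)+\Phi(A)\le6d+96\lambda|V'|+3\lambda|V'|\le105\lambda|V'|.$$

This is impossible, because the nonempty set $V'$ is partitioned into bad sets. ∎

For an average subset there is a bound in relative entropy. It has the same form as Stam's bound $(L-1)k(k-1)/[2(n-1)(n-k+1)]$ for exchangeable laws [7, 20].

**Theorem 4.5.** *Let $|J|=n$ and $\operatorname{vr}(\mathrm P)\le K$. There is $C\subseteq J$ with $N=n-|C|\ge n/2$ and the following property. For every $k\le N$, a uniformly random $k$-subset $S$ of $J\setminus C$ satisfies*

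$$\mathsf E_S\,D\bigl(\mathrm P_S\,\|\operatorname{Mix}(\mu_C)_S\bigr)\le\frac{25\,(K-1)\,k(k-1)}{N(N-k+1)}.$$

*Proof.* Take $U$ from Proposition 3.2 with $\lambda=8d/n$, so that $|U|\le n/4$. Put $V=J\setminus U$ and define $\Phi$ on all subsets of $V$ by (4.8). By (3.2), $\Phi\le10d$.

Let $A$ maximize $\Phi(A)-40d|A|/n$. Then $|A|\le n/4$. Put $C=U\cup A$. By (4.10), every $T\subseteq J\setminus C$ satisfies

$$\sum_{j\notin C\cup T}I(X_j;X_T\mid X_C)\le\sum_{j\in T}w_j,\qquad w_j=\frac{40d}n+I(X_j;X_A\mid X_U).$$

Here $\sum_{j\notin C}w_j\le50d$. List $S$ in random order $j_1,\dots,j_k$. By convexity of relative entropy and the chain rule,

$$\mathsf E_S\,D\bigl(\mathrm P_S\|\operatorname{Mix}(\mu_C)_S\bigr)\le\sum_{i=1}^{k-1}\mathsf E\,I(X_{j_{i+1}};X_{j_1},\dots,X_{j_i}\mid X_C)\le\sum_{i=1}^{k-1}\frac{50d\,i}{N(N-i)}.$$

This implies the stated bound. ∎

## 5. Existence of the mixing measure for infinite families

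In this section $J=\{1,2,\dots\}$. Since Theorem 4.4 does not involve the number of variables, it passes to the limit.

**Theorem 5.1.** *Let $\operatorname{vr}(\mathrm P)\le K$ and $m>0$. There are a set $J_0$ with $|J_0|\le m$ and a mixing measure $\mu$ of rank at most $K$ such that, for every finite $S\subseteq J\setminus J_0$,*

$$\|\mathrm P_S-\operatorname{Mix}(\mu)_S\|\le\frac{420\,(K-1)\,|S|}m.$$

*Proof.* Apply Theorem 4.4 to the first $n$ variables, and extend the resulting measure to $J$ as in Remark 2.1. Along a subsequence, the indicators of the deleted sets converge pointwise, and the measures converge weakly to a measure of rank at most $K$. The limiting set $J_0$ has at most $m$ elements. A finite set that avoids $J_0$ eventually avoids the deleted sets, so the bound holds in the limit. ∎

Even a weak symmetry removes both the error and the exceptional set.

**Corollary 5.2.** *Suppose that $\mathrm P$ has finite visible rank and is invariant under a group of permutations of $J$ whose orbits are all infinite. Then $\operatorname{rank}(\mathrm P)=\operatorname{vr}(\mathrm P)$. In particular, this holds for two-sided stationary sequences of finite visible rank.*

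*Proof.* Apply Theorem 5.1 with $K=\operatorname{vr}(\mathrm P)$ and $m=n^2$. By Neumann's lemma [18], a group with only infinite orbits can move any finite set off any other finite set. Move $\{1,\dots,n\}$ off $J_0$. It follows that the law of $(X_1,\dots,X_n)$ is within $420d/n$ of a mixture of rank at most $K$. Let $n\to\infty$ and use Remark 2.1. ∎

For general laws we construct the latent variable from the tail $\sigma$-algebra $\mathcal T$. The weighted averages used below are analogous to those of approximate factor models [4].

Call $\mathrm P$ *visibly $\infty$-stable* if deleting finitely many variables never lowers its visible rank. A *cylinder function* is a function of finitely many variables.

**Lemma 5.3.** *Let $\mathrm P$ be visibly $\infty$-stable with visible rank $d+1$. There are a linear map $g\mapsto[g]$ from the cylinder functions onto $\mathbb R^d$ and uniformly bounded centered random vectors $Y_j=y_{jX_j}$ such that*

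$$\mathsf E[g\mid X_j]-\mathsf Eg=\langle Y_j,[g]\rangle\quad\text{whenever $g$ does not depend on $X_j$.}\tag{5.1}$$

*Moreover, $[g]=0$ if and only if the left side vanishes for all large $j$.*

*Proof.* Let $[g]$ be the sequence $(\operatorname{Cov}(\mathbf 1\{X_j=l\},g))_{j,l}$, taken modulo finitely supported sequences. By fact 4, these classes form a space of dimension at most $d$.

Write $c(r,f)$ for the covariance matrix with rows $r$ and column functions $f$. Given a finite set of variables, stability provides a nondegenerate visible $d\times d$ matrix $c(r,f)$ that avoids it. It also provides a second one, $c(r',f')$, involving only variables as far out as we wish. The combined $2d\times2d$ matrix is visible and has rank $d$. Hence

$$c(r',f')=c(r',f)\,c(r,f)^{-1}c(r,f'),$$

and $c(r',f)$ is nondegenerate. Since the rows $r'$ can be arbitrarily far out, $[f_1],\dots,[f_d]$ are independent. So the space of classes can be identified with $\mathbb R^d$, and each class has a representative that avoids any given finite set.

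Suppose that $[g]=0$ and that $g$ does not depend on $X_j$. Choose $f$ as above, avoiding $j$. Choose $r'$ beyond $j$ and the variables of $g$, with $c(r',g)=0$. Bordering $c(r',f)$ by the row $(j,l)$ and the column $g$ gives a visible matrix of size $d+1$. Its determinant vanishes, so $\operatorname{Cov}(\mathbf 1\{X_j=l\},g)=0$.

Thus the left side of (5.1) is a linear function of $[g]$. This defines the centered vectors $Y_j$. Finally, fix cylinder functions $h=(h_1,\dots,h_d)$ whose classes form the standard basis. For large $j$ we have $Y_j=\mathsf E[h\mid X_j]-\mathsf Eh$, which gives uniform boundedness. ∎

In the setting of this lemma, define the information matrices and the subspace of directions with finite information by

$$F_j=\mathsf E\,Y_jY_j^\top,\qquad\mathcal H=\Bigl\{v\in\mathbb R^d:\sum_jv^\top F_jv<\infty\Bigr\}.$$

For finite $T$, let $s_T$ be the random vector equal to $[\mathbf 1\{X_T=x\}]/\mathrm P(X_T=x)$ on the event $\{X_T=x\}$. By (5.1) and Bayes' formula, for $j\notin T$,

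$$\mathrm P(X_j=l\mid X_T)=p_{jl}(1+\langle y_{jl},s_T\rangle),\qquad\mathsf E[Y_j\mid X_T]=F_js_T.\tag{5.2}$$

By the last assertion of Lemma 5.3, the matrix $\sum_{j\le n_0}F_j$ is invertible for some $n_0$. Put

$$W=\Bigl(\sum_{j\le n_0}F_j\Bigr)^{-1}\sum_{j\le n_0}Y_j.$$

Equation (5.1) gives $\mathsf E[Y_jg]=F_j[g]$ when $g$ does not depend on $X_j$. Hence $[g]=\mathsf E[Wg]$ when $g$ depends only on variables beyond $n_0$. Let $\Gamma$ be the matrix whose rows are the classes of the coordinates of $W$. For $i>n_0$ we obtain $[\langle Y_i,v\rangle]=\Gamma F_iv$. Therefore

$$s_T=\mathsf E[W\mid X_T]\quad(T\subset(n_0,\infty)),\qquad\mathsf E\,Y_jY_i^\top=F_j\Gamma F_i\quad(i\ne j,\ \ i,j>n_0).\tag{5.3}$$

**Lemma 5.4.** *For every $w\in\mathcal H^\perp$ there is a centered $G_w\in L^2(\mathcal T)$ such that $\mathsf E[G_w\mid X_T]=\langle w,s_T\rangle$ for every finite $T$.*

*Proof.* Fix $n\ge n_0$. For $n'>n$, put $F=\sum_{n<j\le n'}F_j$ and $v=(F+\mathrm{Id})^{-1}w$. Then

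$$|Fv|\le|w|,\qquad v^\top Fv+|v|^2=\langle v,w\rangle\le|w|^2.$$

The second relation shows that every limit point of $v$, as $n'\to\infty$, belongs to $\mathcal H$. Hence $\langle v,w\rangle\to0$, and so $v\to0$.

Choose $n'$ with $|v|\le1/n$, and put $G^{(n)}=\sum_{n<j\le n'}\langle Y_j,v\rangle$. By (5.3),

$$\mathsf E\,(G^{(n)})^2\le v^\top Fv+|\Gamma|_{\mathrm{op}}\Bigl(|Fv|^2+\sum_{n<j\le n'}|F_jv|^2\Bigr).$$

We have $|F_jv|^2\le|F_j|_{\mathrm{op}}\,v^\top F_jv$, and the $F_j$ are uniformly bounded. So the centered variables $G^{(n)}$ are bounded in $L^2$. For $T\subseteq\{1,\dots,n\}$, equation (5.2) gives

$$\mathsf E[G^{(n)}\mid X_T]=\langle w-v,s_T\rangle.$$

Any weak limit point of $G^{(n)}$ is tail measurable and has the required property. ∎

**Theorem 5.5.** *Let $\operatorname{vr}(\mathrm P)=K<\infty$, and let $\mu_\infty$ be the law of $(\mathrm P(X_j=l\mid\mathcal T))_{j,l}$.*

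*(a) The rank of $\mu_\infty$ is at most $K$, and $\mathrm P\ll\operatorname{Mix}(\mu_\infty)$.*

*(b) Suppose that $\mathrm P$ is visibly $\infty$-stable and that, for every cylinder function $g$, the series*

$$\sum_j\operatorname{Var}\mathsf E[g\mid X_j]\tag{5.4}$$

*either diverges or has only finitely many nonzero terms. Then $\mathrm P=\operatorname{Mix}(\mu_\infty)$ and $\operatorname{rank}(\mathrm P)=K$.*

*Proof.* (a) For every cylinder event $C$, martingale convergence gives

$$\mathrm P(C\mid\mathcal T)=\lim_{n}\lim_{n'}\mathrm P(C\mid X_{n+1},\dots,X_{n'})\quad\text{a.s.}\tag{5.5}$$

Thus the second moments of $\mu_\infty$ are limits of second moments of scores. By (2.1) and Remark 2.1, $\operatorname{rank}(\mu_\infty)\le K$.

Suppose first that $\mathcal T$ is trivial. We show that $\mathrm P\ll\bigotimes_jp_j$. Since the alphabets are finite, it suffices to prove this after deleting finitely many variables. Choose the deletion to minimize the visible rank. The remaining family is either independent or covered by Lemmas 5.3 and 5.4, with a possibly smaller $d$.

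In the latter case every $G_w$ vanishes, so $s_T\in\mathcal H$ for all finite $T$. Take $j>n_0$ and $T=\{n_0+1,\dots,j-1\}$. By (5.2) and (5.3),

$$I(X_j;X_T)\le\mathsf E\,s_T^\top F_js_T\le\sup|W|^2\sum_re_r^\top F_je_r,$$

where $(e_r)$ is an orthonormal basis of $\mathcal H$. The right side is summable in $j$. By the chain rule, the law of $(X_j)_{j>n_0}$ has finite relative entropy with respect to the product of its marginals. Absolute continuity follows.

In general, let $\mathrm P^\omega$ be a regular conditional law given $\mathcal T$. By (5.5) and fact 3, $\operatorname{vr}(\mathrm P^\omega)\le K$ almost surely.

Almost every $\mathrm P^\omega$ also has trivial tail. Indeed, for almost every $\omega$ and every cylinder $C$, the function $\mathrm P(C\mid X_{n+1},X_{n+2},\dots)$ is a version of the same conditional probability under $\mathrm P^\omega$. It converges $\mathrm P^\omega$-almost surely to the constant $\mathrm P^\omega(C)$.

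So $\mathrm P^\omega$ is absolutely continuous with respect to the product of its marginals. Integrating over $\omega$ proves (a).

(b) For large $j$, the terms of (5.4) are $[g]^\top F_j[g]$. If $[g]\ne0$, infinitely many of them are nonzero. The hypothesis therefore gives $\mathcal H=\{0\}$.

By Lemma 5.4, there is a tail measurable vector $G$ with $s_T=\mathsf E[G\mid X_T]$ for all finite $T$. Let $T$ increase to $J\setminus j$ in (5.2). We obtain

$$\mathrm P(X_j=l\mid X_{J\setminus j})=p_{jl}(1+\langle y_{jl},G\rangle).$$

The right side is tail measurable. Hence, given $\mathcal T$, each variable is independent of all the others, and $\mathrm P=\operatorname{Mix}(\mu_\infty)$. Part (a) and fact 1 give $\operatorname{rank}(\mathrm P)=K$. ∎

**Remark 5.6.** A divergence condition of the same kind characterizes the consistency of LLS scores in [14]. There the mixture is assumed to exist, whereas here its existence is the conclusion.

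## 6. Examples

In Examples 6.2 and 6.3 the variables take the values $\pm1$. We write $t_j=\beta_{j,+1}-\beta_{j,-1}$. If $\operatorname{rank}(\mu)\le K$, the functions $t_j$ span at most $K$ dimensions in $L^2(\mu)$. For $i\ne j$, the mean of $X_iX_j$ under $\operatorname{Mix}(\mu)$ is $\int t_it_j\,d\mu$.

**Example 6.1 (exchangeable laws).** Let $X_1,\dots,X_n$ be exchangeable with $L$ categories. The scores $b_j^U$ do not depend on $j$, so $\operatorname{Mix}(\mu_U)$ is a mixture of i.i.d. laws. Theorem 4.4 with $m=n/2$ gives the error $840(L-1)k/n$ for $k\le n/2$. This is the Diaconis–Freedman bound, up to the constant.

**Example 6.2 (the order $Kk/m$ is optimal).** We prove the following statement.

*There is an absolute constant $c>0$ such that, whenever $K,k\ge2$ and $m\ge K^2k/c$, some law $\mathrm P$ of finitely many binary variables has visible rank $K$ and the following property. For every set $J_0$ with $|J_0|\le m$ and every $\mu$ of rank at most $K$, there is a $k$-set $S$ disjoint from $J_0$ with*

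$$\|\mathrm P_S-\operatorname{Mix}(\mu)_S\|\ge cKk/m.$$

Put $d=K-1$, and let $r$ be the least even integer with $r\ge2m/d$. Take $d$ independent groups of $r$ variables, each group uniform on the sign vectors with sum zero. Visible covariance columns are constant on each group, and covariances within a group are nonzero. Hence the visible rank is $K$.

After deletion of $J_0$, some group retains $N\ge r/2$ variables. For small $c$ we have $k\le N/2$. Let $\delta$ be the largest error over the $k$-subsets of these variables. Since $r\le 6m/K$, it suffices to bound $\delta$ below by an absolute multiple of $k/r$. We may assume $\delta\le k/r$.

*The functions $t_j$ are small.* Their $N\times N$ Gram matrix has rank at most $K$ and diagonal entries at most 1. Its other entries have modulus at most $2\delta+1/(r-1)\le3k/r$. Let $v$ be the mean diagonal entry. The squared trace is at most the rank times the sum of the squared entries, so

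$$(Nv)^2\le K\bigl(Nv+N^2(3k/r)^2\bigr).$$

Hence $v\le K/N+3\sqrt K\,k/r\le2c$.

*Reduction to i.i.d. mixtures.* Fix $\beta$. Let $\bar t$ and $v_\beta$ be the averages of $t_j$ and $t_j^2$ over the $N$ variables. Let $\mathrm B_{t}$ be the law of $k$ i.i.d. signs with mean $t$. Sample $k$ of the $N$ indices without replacement, and let $Q_\beta$ be the law of the corresponding signs under $\mathrm P_\beta$.

After $i$ draws, the average of the remaining $t_j$ has mean $\bar t$ and variance $i(v_\beta-\bar t^{\,2})/[(N-1)(N-i)]$. The chain rule and convexity of relative entropy give

$$D(Q_\beta\|\mathrm B_{\bar t})\le\sum_{i<k}\frac{i}{(N-1)(N-i)}\cdot\frac{v_\beta-\bar t^{\,2}}{1-\bar t^{\,2}}\le\frac{v_\beta k^2}{N^2}.$$

(If $|\bar t|=1$, the two laws coincide.) Apply Pinsker's inequality and average over $\mu$. It follows that the common law $Q$ of any $k$ variables of the group is within $\delta+2\sqrt c\,k/r$ of a mixture of the laws $\mathrm B_t$.

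*Distance from i.i.d. mixtures.* This part is the urn example of [5]; we give the short argument. The density $\rho=dQ/d\mathrm B_0$ is an even function of the sum $z$ of the signs. For attainable $z$ with $0\le z\le k-2$,

$$\frac{\rho(z+2)}{\rho(z)}=\frac{r-k-z}{r-k+z+2}\le e^{-(2z+2)/r}.$$

So $\rho(z)e^{z^2/(2r)}$ is nonincreasing in $|z|$. Consequently, either $\rho\ge e^{k/(4r)}$ throughout $\{z^2\le k\}$, or $\rho\le e^{-k/(4r)}$ throughout $\{z^2\ge2k\}$. Both sets are nonempty, and by the central limit theorem their $\mathrm B_0$-probabilities are bounded below uniformly in $k\ge2$. Thus $\|Q-\mathrm B_0\|\ge c_0k/r$ for an absolute $c_0>0$.

This distance is attained on the set $\{\rho>1\}$, which has the form $\{|z|\le z_0\}$. Differentiating the binomial probabilities shows that the $\mathrm B_t$-probability of this set is largest at $t=0$. Hence $Q$ is at distance at least $c_0k/r$ from every i.i.d. mixture. We conclude that $\delta\ge(c_0-2\sqrt c)k/r$, which proves the statement for small $c$.

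**Example 6.3 (visible rank 2 and infinite rank).** Take any numbers $0<a_j\le1/2$ with $\sum_ja_j^2\le1$. Define a linear functional on polynomials by

$$\varphi(q)=q(0)-\frac{q''(0)}{20}+\frac{q(1)+q(-1)-2q(0)}{40}.$$

For $x\in\{\pm1\}^n$, put

$$\mathrm P(X_1=x_1,\dots,X_n=x_n)=2^{-n}\varphi(q_x),\qquad q_x(t)=\prod_{j\le n}(1+ta_jx_j).$$

These numbers are consistent in $n$ and sum to $\varphi(1)=1$. To check positivity, put $z=\sum_{j\le n}a_jx_j$. Then $q_x''(0)\le z^2$. Also $q_x(\pm1)\ge e^{\pm z-1}$, since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence

$$20\,\varphi(q_x)\ge19-z^2+e^{-1}\cosh z\ge19-z^2+z^4/72\ge1.$$

So $\mathrm P$ is a probability law.

Every column of a matrix $M(B,T)$ has entries of the form $u\pm a_ju'$, so $\operatorname{vr}(\mathrm P)\le2$. Moreover, $\mathsf EX_j=0$ and

$$\mathsf EX_iX_j=a_ia_j\varphi(t^2)=-a_ia_j/20<0\qquad(i\ne j).$$

Thus $\mathrm P$ is visibly $\infty$-stable with visible rank 2. If $\mathrm P=\operatorname{Mix}(\mu)$, the functions $t_j$ have pairwise negative inner products in $L^2(\mu)$. A space of dimension $K$ contains at most $K+1$ such vectors. Therefore $\operatorname{rank}(\mathrm P)=\infty$.

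Here the terms of (5.4) are eventually proportional to $a_j^2$. Up to a constant factor, any convergent series of positive terms can arise in this way. So the divergence in Theorem 5.5(b) cannot be replaced by any slow rate of convergence.

## 7. Discussion

The identifiability theorems of [13] start from a law that is known to have a low-dimensional model. Theorem 4.4 shows that the visible rank itself supplies an approximate model. The latent variable is the score computed from a short form $U$ of the questionnaire. To reproduce all $k$-way tables of the remaining questions within $\varepsilon$, it suffices to set aside $420(K-1)k/\varepsilon$ questions, however long the questionnaire is.

The results also interpret the signed solutions found in [13]. Suppose that a probability law is a signed mixture on a $K$-dimensional subspace. Then $\mu_U$ is a positive measure on the projection of the same subspace, and it reproduces the tables within the error of Theorem 4.4. Negative weights therefore describe effects no larger in order than those of sampling without replacement, and Example 6.2 shows that effects of this order occur.

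On the question of deriving the rank from visible moments, Example 6.3 shows that the rank is not bounded by any function of the visible rank. The two ranks do agree approximately for all laws, and exactly under Corollary 5.2 or Theorem 5.5(b).

Several questions remain. We have not optimized the constant 420, and with this value the bound is not informative for questionnaires of ordinary length. The sets $U$ and $J_0$ come from extremal arguments, and we give no efficient method of finding them from a sample. Finally, Proposition 4.3 uses the exact vanishing of minors. A version for approximately low rank would be needed to apply the theorem directly to empirical moment matrices.
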